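# A 2-Approximation for Metric Airports and Railways with Doubled Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric airport and railway problem (AR), cities in a metric space must be partitioned into trees of at most $k$ cities, with one airport opened in each tree. The objective is the total length of the trees plus the opening costs, which may vary arbitrarily between cities.

We give a deterministic polynomial-time 2-approximation algorithm that lets each airport serve up to $2k$ cities. For the same augmentation, Adamaszek, Antoniadis, Kumar and Mömke obtained the ratio 4, and Jowhari and Nematollahi recently obtained 3. More generally, for every $0<p\le 1$ with $pk$ integral, we obtain the ratio $1+1/p$ with at most $(1+p)k$ cities per airport. The best previous trade-off was $2+1/p$, for integral $1/p$.

For cities with unsplittable demands of at most $k$, and every integer $q\ge1$, we obtain the ratio $1+q$ with augmentation $2+1/q$. Finally, we show that metric AR remains APX-hard under every constant augmentation.

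## 1 Introduction

The airport and railway problem, introduced by Adamaszek, Antoniadis and Mömke [2], is a facility location problem in which the clients of a facility share a network. An instance is a complete graph $G=(V,E)$ on $n$ cities, with opening costs $a\colon V\to\mathbb Q_{\ge0}$, lengths $d\colon E\to\mathbb Q_{\ge0}$ and an integer capacity $k\ge 1$. Throughout the paper $d$ satisfies the triangle inequality, and $d(v,v)=0$. A solution is a spanning forest $R$ of railways and a set $A$ of airports, one in each tree, such that no tree has more than $k$ cities. Its cost is $a(A)+d(R)$, and opt denotes the minimum cost.

In the version with resource augmentation $\alpha\ge1$, written $\mathrm{AR}_\alpha$, the trees of the output may contain up to $\alpha k$ cities. The cost is still compared with opt, the optimum for capacity $k$.

We also study AR with unsplittable demands. Here each city $v$ has an integer demand $1\le w(v)\le k$, and the capacity bounds the total demand of a tree.

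**Related work.** Adamaszek, Antoniadis, Kumar and Mömke [1] gave the first algorithm for general metrics. They state the ratio $\frac43(2+\frac1p)$ for $\mathrm{AR}_{1+p}$, which is 4 for $\mathrm{AR}_2$. Their algorithm turns an optimal uncapacitated forest into paths, cuts the paths into blocks, and assigns the blocks to airports by a flow computation.

Jowhari and Nematollahi [8] removed the factor $\frac43$ by an exchange argument. For every divisor $q$ of $k$ they obtain the ratio $2+q$ for $\mathrm{AR}_{1+1/q}$, and in particular 3 for $\mathrm{AR}_2$. For unsplittable demands they obtain the ratio 3 with augmentation 3. They also prove that AR without augmentation is APX-hard.

Without augmentation, Salavatipour and Tian [10] gave a 2-approximation for uniform opening costs and an $O(\log n)$-approximation for arbitrary ones. Zhao and Xiao [13] recently obtained a constant ratio, $3\cdot2^{33}$, for arbitrary opening costs.

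Cutting a tour into blocks is a classical method for capacitated spanning trees and vehicle routing; see Altinkemer and Gavish [4]. Its analysis adds two terms, one for the tour and one for connecting the blocks. For vehicle routing, Blauth, Traub and Vygen [6] showed that the first term can be reduced when the second is large. Friggstad and Mömke [7] exploit a related trade-off for multiple depots. Our analysis follows this general idea.

**Our results.** Our main result improves the guarantees of [1] and [8] for every augmentation that they cover.

▶ **Theorem 1.** *Metric $\mathrm{AR}_2$ has a deterministic polynomial-time 2-approximation algorithm. For every $0<p\le1$ with $pk$ integral, metric $\mathrm{AR}_{1+p}$ has a deterministic polynomial-time $(1+\frac1p)$-approximation algorithm.*

We keep the plan of [1] but choose the forest differently. We first solve a fractional assignment of cities to airports, whose dual gives each city a price. We then choose a forest with a start and an end in every tree, rewarding the price difference between the two. The reward is a lower bound on what we save when the trees are turned into paths. By duality, the reward available in an optimal solution also bounds the cost of connecting the blocks, apart from opening costs. For $p=1$ the two terms cancel.

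Forests with one start and one end per tree can be found by matroid intersection. This idea comes from work on multiple-depot path problems by Rathinam and Sengupta [9]; see also Bae and Rathinam [5]. Here the algorithm chooses the starts and ends itself, guided by prices that reflect both the opening costs and the competition for airport capacity.

Theorem 1 needs a positive augmentation. Its ratio is smaller than that of [13] whenever $p\ge 4\cdot10^{-11}$, but it does not improve on [13] for exact capacities.

The same forest can be used when cities have demands.

▶ **Theorem 2.** *For every integer $q\ge1$, metric AR with unsplittable demands of at most $k$ has a deterministic polynomial-time $(1+q)$-approximation algorithm in which each airport serves demand at most $(2+\frac1q)k$.*

As pairs (ratio, augmentation), the cases $q=1$ and $q=2$ give $(2,3)$ and $(3,\frac52)$. Each improves the guarantee $(3,3)$ of [8].

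Lastly, no constant augmentation brings the ratio arbitrarily close to 1.

▶ **Theorem 3.** *There is a $\delta>0$ such that, unless $\mathrm P=\mathrm{NP}$, there is no constant $\alpha\ge1$ for which metric $\mathrm{AR}_\alpha$ has a polynomial-time $(1+\delta)$-approximation algorithm.*

We prove Theorem 1 in Section 2, Theorem 2 in Section 3, and Theorem 3 in Section 4.

## 2 The Unit-Demand Case

Fix an optimal solution with trees $O_1,\dots,O_h$ and airports $o_1,\dots,o_h$. Let $a^*$ be its opening cost and $\ell^*$ its railway cost, so that $\mathrm{opt}=a^*+\ell^*$.

The algorithm has four steps. Only Step 2 needs unit demands. We describe the other steps for general demands $w$, so that Section 3 can reuse them.

**Step 0: Preprocessing. Fractional assignment and prices.** Consider the linear program

$$
\begin{aligned}
\min\ \ &\sum_{v,i\in V}\bigl(a(i)+d(v,i)\bigr)\,x_{vi}\\
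\text{s.t.}\ \ &\sum_{i}x_{vi}=w(v)\quad(v\in V),\qquad \sum_v x_{vi}\le k\quad(i\in V),\qquad x\ge0 .
\end{aligned}
$$

It is feasible, since every city can be assigned to itself. Let $L$ be its optimal value. By solving a second linear program, we choose an optimal solution $x$ that maximizes $\sum_i x_{ii}$.

The dual program is

$$
\max\ \sum_v w(v)\pi(v)-k\sum_i y_i
\qquad\text{s.t.}\qquad
\pi(v)\le a(i)+y_i+d(v,i)\ \ (v,i\in V),\qquad y\ge0 .
$$

Compute an optimal dual solution $(\pi,y)$. As all demands are positive, optimality implies

$$
\pi(v)=\min_{i\in V}\bigl(a(i)+y_i+d(v,i)\bigr). \tag{1}
$$

We call $\pi(v)$ the *price* of $v$. Let $t_j$ be a city of maximum price in $O_j$, and put

$$
\Delta=\sum_{j=1}^h\bigl(\pi(t_j)-\pi(o_j)\bigr).
$$

This quantity is used only in the analysis.

▶ **Lemma 4.** *The following hold.*

1. *There is no city $i$ with $x_{vi}>0$ and $x_{ij}>0$ for some $v\ne i$ and $j\ne i$.*
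2. *$\pi(u)-\pi(v)\le d(u,v)$ for all $u,v\in V$.*
3. *$\Delta\le\ell^*$ and $L\le k\,(a^*+\Delta)$.*

**Proof.** Suppose that $v,i,j$ violate the first claim. Decrease $x_{vi}$ and $x_{ij}$ by a small $\varepsilon>0$, and increase $x_{vj}$ and $x_{ii}$ by $\varepsilon$. All row and column sums are preserved. The objective changes by $\varepsilon\,(d(v,j)-d(v,i)-d(i,j))\le0$, and the sum of the diagonal entries grows. This contradicts the choice of $x$.

The second claim follows from (1) and the triangle inequality. It gives $\pi(t_j)-\pi(o_j)\le d(t_j,o_j)\le d(O_j)$, and hence $\Delta\le\ell^*$.

To bound $L$, we use strong duality, $y\ge0$ and $w(O_j)\le k$:

$$
L=\sum_v w(v)\pi(v)-k\sum_i y_i\le\sum_{j}\sum_{v\in O_j}w(v)\bigl(\pi(v)-y_{o_j}\bigr).
$$

Dual feasibility gives $\pi(o_j)\le a(o_j)+y_{o_j}$. Thus every $v\in O_j$ satisfies

$$
\pi(v)-y_{o_j}\le a(o_j)+\pi(t_j)-\pi(o_j).
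$$

The right-hand side is non-negative, so $O_j$ contributes at most $k$ times this amount. Summing over $j$ completes the proof. ◀

**Step 1: Covering the cities by paths using matroid intersection.** A *doubly rooted forest* is a triple $(F,S,T)$, where $F$ is a spanning forest of $G$ and each of the sets $S,T\subseteq V$ contains exactly one city of every tree of $F$. We call these two cities the *start* and the *end* of the tree. They may coincide, and the trees may have any size. The weight of the triple is

$$
\Phi(F,S,T)=2\,d(F)+\sum_{s\in S}\bigl(a(s)+\pi(s)\bigr)-\sum_{t\in T}\pi(t).
$$

▶ **Lemma 5.** *A doubly rooted forest of minimum weight can be computed in polynomial time.*

**Proof.** We try every number $m\in\{1,\dots,n\}$ of trees. Let $V_S$ and $V_T$ be disjoint copies of $V$. Let $G^+$ be $G$ with a new vertex $r$ adjacent to all cities. We define two matroids on $E\cup V_S\cup V_T$.

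The matroid $M_S$ is the direct sum of the graphic matroid of $G^+$ on $E\cup V_S$, where the copy of $v$ represents the edge $rv$, and the uniform matroid of rank $m$ on $V_T$. The matroid $M_T$ is defined in the same way with $V_S$ and $V_T$ exchanged.

Consider $F\subseteq E$, $S\subseteq V_S$ and $T\subseteq V_T$. The set $F\cup S$ is a spanning tree of $G^+$ exactly when $(V,F)$ is a forest with one city of $S$ in each tree. The same holds for $F\cup T$. Hence $F\cup S\cup T$ is a common base of $M_S$ and $M_T$ exactly when $(F,S,T)$ is a doubly rooted forest with $m$ trees.

The weight $\Phi$ is a sum of weights of individual elements. For two matroids with polynomial-time independence tests and arbitrary rational weights, a common base of minimum weight can be found in polynomial time [11, Chapter 41]. ◀

Let $(F,S,T)$ have minimum weight, and consider a tree $K$ of $F$ with start $s$ and end $t$. Double the edges of $K$ that are not on its $s$–$t$ path. The resulting multigraph has an Euler trail from $s$ to $t$. Listing the cities in order of their first appearance gives a path $P_s$ that begins at $s$ and spans $K$.

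▶ **Lemma 6.** *The paths $P_s$, $s\in S$, partition $V$ and satisfy*

$$
a(S)+\sum_{s\in S}d(P_s)\le a^*+2\ell^*-\Delta .
$$

**Proof.** The paths have the same vertex sets as the trees of $F$. The $s$–$t$ path in $K$ has length at least $d(s,t)$. The triangle inequality and Lemma 4 therefore give

$$
d(P_s)\le 2\,d(K)-d(s,t)\le 2\,d(K)+\pi(s)-\pi(t).
$$

So the left-hand side of the claim is at most $\Phi(F,S,T)$. The optimal solution, with starts $o_j$ and ends $t_j$, is a doubly rooted forest of weight $a^*+2\ell^*-\Delta$. The claim follows from the minimality of $\Phi(F,S,T)$. ◀

**Step 2: Cutting the paths and assigning the segments to airports.** In this step $w\equiv1$. Put $b=pk$ and $q=\lceil k/b\rceil$.

Starting from its last city, cut each path $P_s$ into *blocks* of exactly $b$ consecutive cities. Fewer than $b$ cities are left over. If there are any, they form a subpath $Q_s$ containing $s$, which we call a *stub*. A stub is *fixed* if

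$$
|Q_s|+qb\le k+b, \tag{2}
$$

and *movable* otherwise. Blocks and stubs together are called *segments*.

▶ **Observation 1.** If $1/p$ is an integer, then $qb=k$ and all stubs are fixed. Movable stubs are needed only for the other values of $p$.

An *assignment* gives each segment $B$ a *connector* $c_B\in B$ and an airport $\varphi(B)\in V$. We call it *supported* if every segment satisfies $\varphi(B)=c_B$ or $x_{c_B,\varphi(B)}>0$.

A fixed stub $Q_s$ receives $s$ as both connector and airport. For the other segments we build a bipartite multigraph, with the blocks and movable stubs on one side and $V$ on the other. It has two kinds of edges.

- For each such segment $B$, each $v\in B$ and each $i$ with $x_{vi}>0$, there is an edge from $B$ to $i$ with connector $v$ and cost $a(i)+d(v,i)$.
- For each movable stub $Q_s$, there is a *home edge* from $Q_s$ to $s$ with connector $s$ and cost 0.

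By a minimum-cost flow computation, we select a cheapest set of edges with exactly one edge at each of these segments and at most $q$ edges at each $i\in V$. The selected edges complete a supported assignment.

▶ **Lemma 7.** *Such a selection exists, and its cost is at most $L/b$.*

**Proof.** All capacities are integers, so by integrality of network flows it suffices to give a fractional selection. Put the value $x_{vi}/b$ on the edge of the first kind defined by $v$ and $i$. Put $1-|Q_s|/b$ on the home edge of each movable stub $Q_s$.

The values at each block and each movable stub sum to 1. The segments are disjoint, so the total cost is at most $L/b$.

At a city $i$ with no home edge, the values sum to at most $k/b\le q$. At a city $i$ with a home edge, they sum to at most $(k+b-|Q_i|)/b$. This is less than $q$, because $Q_i$ violates (2). ◀

Let $A$ be the set of airports used by the assignment. An airport used by a fixed stub or by a home edge belongs to $S$. The opening cost of any other airport in $A$ is included in the cost of a selected edge. Consequently,

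$$
a(A)+\sum_B d\bigl(c_B,\varphi(B)\bigr)\le a(S)+L/b . \tag{3}
$$

**Step 3: Building the trees.** An airport may lie in a segment that is assigned elsewhere, and it must then be moved into its own tree. The next lemma shows that this is free. Jowhari and Nematollahi [8] achieve the same effect by exchanging the airports of two blocks. We have made the corresponding exchanges in advance, on the fractional solution, in Lemma 4.

▶ **Lemma 8.** *Let $V$ be partitioned into non-empty paths, called segments. Consider a supported assignment, and let $A$ be the set of airports it uses.*

1. *If $c_B\in A$, then $\varphi(B)=c_B$.*
2. *In polynomial time one can construct a spanning forest of length at most $\sum_B\bigl(d(B)+d(c_B,\varphi(B))\bigr)$ with exactly one city of $A$ in each tree. Apart from $i$ itself, the tree of $i\in A$ contains only cities of segments assigned to $i$.*

**Proof.** Suppose that $i=c_B\in A$ and $j=\varphi(B)\ne i$. Then $x_{ij}>0$. Since $i\in A$, some other segment $B'$ is assigned to $i$. Its connector $v$ differs from $i$, as $i\in B$, and so $x_{vi}>0$. This contradicts Lemma 4 and proves the first claim.

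For each $i\in A$ lying in a segment that is not assigned to $i$, remove $i$ from that segment. If $i$ has two neighbours there, join them directly. Every segment remains a path and does not get longer. By the first claim, no connector is removed.

Next, add the edge $\{c_B,\varphi(B)\}$ for every segment $B$ that does not contain $\varphi(B)$. Among the segments assigned to an airport $i$, at most one contains $i$, and each of the others is joined to $i$ by a single edge. Together with $i$ they form a tree, from which all other cities of $A$ have been removed. These trees partition $V$, and their total length is as claimed. ◀

**Proof of Theorem 1.** We open the airports in $A$ and output the forest of Lemma 8. All steps are deterministic and take polynomial time.

An airport $i$ receives at most $q$ blocks and movable stubs in total, and these contain at most $qb$ cities. If $i$ also receives a fixed stub, that stub is $Q_i$ and contains $i$. By (2), the tree of $i$ then has at most $k+b$ cities. Otherwise the tree has at most $qb+1$ cities, and $qb=b\lceil k/b\rceil\le k+b-1$. In both cases its size is at most $k+b=(1+p)k$.

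The segments have total length at most $\sum_s d(P_s)$. Combining Lemma 8, inequality (3), Lemma 6 and Lemma 4, the cost is at most

$$
\begin{aligned}
a(S)+\sum_{s\in S} d(P_s)+\frac Lb
&\le a^*+2\ell^*-\Delta+\frac{a^*+\Delta}{p}\\
&=\Bigl(1+\frac1p\Bigr)a^*+2\ell^*+\Bigl(\frac1p-1\Bigr)\Delta\\
&\le\Bigl(1+\frac1p\Bigr)\,\mathrm{opt}.
\end{aligned}
\tag{4}
$$

The last inequality uses $p\le1$ and $\Delta\le\ell^*$. ◀

## 3 The Unsplittable Case

To prove Theorem 2 we keep Steps 0, 1 and 3 and replace Step 2. Fix an integer $q\ge1$ and put $b=k/q$, which need not be an integer. A city is *large* if $w(v)\ge b$, and *small* otherwise.

We use the following form of the rounding theorem of Shmoys and Tardos.

▶ **Theorem 9** ([12]). *Let $z$ be a fractional assignment of jobs $B$ of sizes $w(B)$ to machines $i$, with a cost for each job–machine pair. Let $\Lambda_i=\sum_B w(B)z_{Bi}$. In polynomial time one can find an integral assignment that uses only pairs with $z_{Bi}>0$, costs no more than $z$, and gives each machine $i$ a load of at most $\Lambda_i+\max_B w(B)$.*

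**Step 2a: Cutting the paths.** Remove from each path $P_s$, by shortcutting, all large cities other than $s$. Each removed city becomes a block by itself.

Scan the small cities of the remaining path from its far end towards $s$, closing a block whenever its demand reaches or exceeds $b$. What is left, if anything, is a stub $Q_s$ containing $s$. The small cities of a stub have total demand less than $b$. A large start always belongs to its stub.

Every block has demand at least $b$. It is either a single city or has demand less than $2b$. The blocks and stubs partition $V$, and their total length is at most $\sum_s d(P_s)$.

**Step 2b: Assigning the blocks.** Every stub $Q_s$ receives $s$ as both connector and airport.

▶ **Lemma 10.** *In polynomial time the blocks can be given connectors and airports, with $x_{c_B,\varphi(B)}>0$, such that*

$$
\sum_{\text{blocks }B}\bigl(a(\varphi(B))+d(c_B,\varphi(B))\bigr)\le L/b .
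$$

*The blocks assigned to a city $i$ have total demand at most $2k$, and at most $2k-w(i)$ if $i$ is a large start.*

**Proof.** Put $z_{Bi}=\sum_{v\in B}x_{vi}/w(B)$. This is a fractional assignment with $\Lambda_i\le k$ for all $i$. If $z_{Bi}>0$, let the cost of the pair $(B,i)$ be the minimum of $a(i)+d(v,i)$ over all $v\in B$ with $x_{vi}>0$. A minimizer will serve as the connector. Since $w(B)\ge b$, the cost of $z$ is at most $L/b$.

We claim that $\Lambda_i\le k-w(i)$ for a large start $i$. Such a city lies in no block. So if $\Lambda_i>0$, then $x_{vi}>0$ for some $v\ne i$. Lemma 4 then gives $x_{ii}=w(i)$, and the claim follows from the capacity constraint of $i$.

If $q\ge2$, every block has demand at most $k$, and Theorem 9 proves the lemma.

If $q=1$, every block has demand in $[k,2k)$, so $\sum_B z_{Bi}\le1$ for all $i$. A minimum-cost matching of all blocks within the support of $z$ therefore exists and costs no more than $z$. It gives each city at most one block. A large start $i$ has $w(i)=k$ and $\Lambda_i=0$, so it receives none. ◀

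**Proof of Theorem 2.** The assignment is supported and satisfies (3). We apply Lemma 8. Calculation (4), with $p=1/q$, bounds the cost by $(1+q)\,\mathrm{opt}$.

It remains to bound the demand in the tree of an airport $i$. There are three cases.

- If $i$ is small, then $i$ and its stub, if it has one, have total demand less than $b$. The blocks add at most $2k$.
- If $i$ is a large start, its stub has demand less than $w(i)+b$. The blocks add at most $2k-w(i)$.
- If $i$ is large and not a start, then $\{i\}$ is a block with connector $i$. By the first claim of Lemma 8, this block is assigned to $i$. The total demand is therefore at most $2k$.

In every case the demand is at most $2k+b=(2+\frac1q)k$. ◀

## 4 Hardness under Resource Augmentation

We reduce from minimum vertex cover in cubic graphs. There is a $\delta_0>0$ for which this problem has no polynomial-time $(1+\delta_0)$-approximation unless $\mathrm P=\mathrm{NP}$ [3]. We prove Theorem 3 with $\delta=\delta_0/10$.

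Let $H$ be a cubic graph with $N$ vertices and $3N/2$ edges. Its minimum vertex cover has size $\tau\ge N/2$. We set $k=3N+1$ and create the following cities.

- There is a *hub* with opening cost 0.
- Each vertex $u$ of $H$ gives a city with opening cost 2, at distance 1 from the hub.
- Each edge $e$ of $H$ gives a *group* of $N$ coincident cities with opening cost 3, at distance 2 from both endpoints of $e$.

All other distances are shortest-path distances. Thus two vertex cities are at distance 2. A group is at distance at least 3 from every outside city other than its two endpoints.

▶ **Lemma 11.** *This instance has $\mathrm{opt}\le4N+\tau$. From a solution of cost $C$ with at most $\alpha k$ cities per tree, one can compute in polynomial time a vertex cover of $H$ of size at most $C-4N+4\alpha$.*

**Proof.** Open the hub and the cities of a minimum vertex cover, and join the other vertex cities to the hub. Connect each group internally at no cost, and join it to an endpoint in the cover. Every tree has at most $3N+1$ cities. The cost is $2\tau+(N-\tau)+3N=4N+\tau$.

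For the second claim, root each tree at its airport. Charge an airport its opening cost, and charge every other city the length of the edge to its parent.

A vertex city is charged at least 1. Let $X$ be the set of those charged at least 2. Every other vertex city has the hub as its parent.

A group is charged at least 2 in total, since it contains an airport or a city whose parent lies outside the group. Let $Y$ be the set of edges whose groups are charged at least 3. Summing the charges gives $C\ge4N+|X|+|Y|$.

If $e\notin Y$, its group contains no airport, and exactly one parent edge leaves the group. That edge leads to an endpoint of $e$. If moreover $e$ has no endpoint in $X$, all $N$ cities of the group lie in the tree of the hub. There are at most $\alpha k/N\le4\alpha$ such edges $e$. Adding to $X$ one endpoint of each of them, and one endpoint of each edge in $Y$, gives the required cover. ◀

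**Proof of Theorem 3.** Suppose that $\mathrm{AR}_\alpha$ has a $(1+\delta)$-approximation algorithm for some constant $\alpha$. By Lemma 11 and $N\le2\tau$, it yields a vertex cover of size at most

$$
\tau+\delta(4N+\tau)+4\alpha\le(1+9\delta)\tau+4\alpha .
$$

For $N\ge8\alpha/\delta$ this is at most $(1+10\delta)\tau=(1+\delta_0)\tau$. Smaller graphs can be solved by enumeration. Hence $\mathrm P=\mathrm{NP}$. ◀
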